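# The Cost of Binning in Binomial HMMs for DNA Methylation Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Methylation counts are often added up over bins before a hidden Markov model is fitted. We ask how many bins are needed to recover an $m$-state binomial HMM that runs on the individual sites, when each bin pools $B$ sites and coverage is Poisson. For large $B$, accuracy $\epsilon$ takes on the order of $B^{k_m}/\epsilon^2$ bins, where

$$k_m=\Big\lceil \tfrac12\big(\sqrt{8m^2-15}-1\big)\Big\rceil=\sqrt2\,m+O(1).$$

This is the local minimax sample complexity at almost every model, for every $m\ge2$. A one-pass cumulant estimator attains it, and needs no initialization when $\epsilon\le B^{-1/2}$. The main step shows that the cumulants of two adjacent bins determine the model locally as soon as they outnumber its parameters.

## 1 Introduction

Bisulfite sequencing reports how many reads cover each CG site of a genome, and how many of those reads are methylated. Zhang, Mukamel and Chaudhuri [1] model these counts by a binomial HMM and learn it from moments collected in one pass. They first add up the counts in bins of 100 base pairs, and assign one hidden state to each bin.

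Their guarantee requires coverage at least $512/q^2$, where $q$ is the smallest gap between methylation probabilities. Typical coverage is about 30. The obvious way to raise it is to widen the bins, but a wide bin contains many changes of state. We ask what this costs: if the chain runs on sites and only totals over $B$ consecutive sites are kept, how much data is needed to learn it?

The difficulty is that, as $B$ grows, the standardized totals approach independent Gaussians. This limit retains two functions of the $m^2$ parameters. The rest must be read from higher cumulants and from the weak dependence between neighboring bins.

We show that about $B^k$ bins reveal an explicit list of $2+k(k+1)/2$ functions of the parameters, and essentially nothing else. The exponent is therefore at least

$$k_m=\min\{k\ge1:\ 2+k(k+1)/2\ge m^2\}. \tag{1}$$

It is not clear that this many functions suffice, since most of them come from a matrix of rank at most $m$. Reading a full $m\times m$ block of that matrix, as a spectral method would, takes $B^{2m-2}$ bins. Our main result is that the counting bound (1) is nevertheless exact.

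| $m$ | 2 | 3 | 4 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| $k_m$ | 2 | 4 | 5 | 7 | 8 | 14 | 28 |

For six states, the number used on real data in [1], the required number of bins grows as $B^8$.

## 2 Preliminaries

### 2.1 The Generative Model

The parameter is $\theta=(T,p)$. Here $T$ is a column-stochastic $m\times m$ matrix with positive entries, and $0<p_1<\dots<p_m<1$. These parameters form a set $\Theta$ of dimension $m^2$.

The hidden chain $h_1,h_2,\dots$ has transition matrix $T$ and starts from its stationary distribution $\pi$. As in the simulations of [1], the coverages $c_j$ are independent Poisson variables, independent of the chain. Their mean $\bar c>0$ is known. The methylation count at site $j$ is $\mathrm{Bin}(c_j,p_{h_j})$.

We split $nB$ sites into $n$ consecutive bins. In bin $i$ we observe the total numbers $M_i$ and $U_i$ of methylated and unmethylated reads. Put

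$$Y_i=\sum_{j\in\text{bin }i}p_{h_j}.$$

Given the chain, all the totals are independent, with $M_i\sim\mathrm{Poi}(\bar cY_i)$ and $U_i\sim\mathrm{Poi}(\bar c(B-Y_i))$.

### 2.2 Notation

Write $P=\mathrm{diag}(p)$, and $[s^j]F$ for a Taylor coefficient of $F$. For a power series $q=\sum q_\alpha s^\alpha$, let $\|q\|_\tau=\sum|q_\alpha|\tau^{|\alpha|}$. This norm is submultiplicative.

A property is *generic* if it holds outside a proper algebraic subset. Constants $c,C>0$ may depend on $m$, $\bar c$ and the parameters under discussion, but not on $B$ or $n$.

### 2.3 Background: Tilted Transition Matrices

Sums along a Markov chain are governed by the matrix $e^{sP}T$ [12]. For small $s$, let $\lambda(s)$ be its eigenvalue near 1. Define a column $r(s)$ and a row $l(t)$ by

$$e^{sP}Tr(s)=\lambda(s)r(s),\qquad l(t)Te^{tP}=\lambda(t)l(t),\qquad \mathbf 1^\top r(s)=l(t)\pi=1.$$

Set $G(t,s)=l(t)Tr(s)$, so that $G(t,0)=G(0,s)=1$. The series $\log\lambda$ describes the interior of a bin, and $\log G$ describes the boundary between two bins (Lemma 1).

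## 3 Algorithm

The estimator Bin-Match$(k,\mathcal C)$ takes an order $k$ and a compact set $\mathcal C\subset\Theta$.

### 3.1 Key Components

**Component 1: Feature Map.** Read noise is removed by the identity

$$\mathbb E\big[(1+s/\bar c)^{M_1}(1+t/\bar c)^{M_2}\big]=\mathbb E\,e^{sY_1+tY_2}.$$

Call the logarithm of this function $\Lambda(t,s)$. Define $\hat\Lambda$ by replacing the expectation on the left with the average over adjacent pairs $(M_i,M_{i+1})$. Any fixed number of its Taylor coefficients can be computed in one pass.

**Component 2: Weights.** We use two kinds of coordinates:

- $B^{-1}[s^j]\Lambda(0,s)$ for $j\ge1$, with weight $j-2$;
- $[t^as^b]\Lambda(t,s)$ for $a,b\ge1$, with weight $a+b$.

A coordinate of weight $w$ is estimated with error of order $\sqrt{B^w/n}$. Let $\Psi_{k,B}(\theta)$ list the $2+k(k+1)/2$ coordinates of weight at most $k$, and let $\hat\Psi$ be its empirical version.

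**Component 3: Matching.** Let $\|z\|_{(B)}=\max_j B^{-w_j/2}|z_j|$, where $w_j$ is the weight of coordinate $j$. Output

$$\hat\theta\in\arg\min_{\theta\in\mathcal C}\|\Psi_{k,B}(\theta)-\hat\Psi\|_{(B)}.$$

This step does not revisit the data. We make no claim about its running time as a function of $m$.

## 4 Performance Guarantees

As $B\to\infty$, the map $\Psi_{k,B}$ converges to the rational map

$$\Psi_k(\theta)=\Big(\big([s^j]\log\lambda\big)_{1\le j\le k+2},\ \big([t^as^b]\log G\big)_{a,b\ge1,\ a+b\le k}\Big).$$

The following condition plays the role of the Feature Rank Condition of [1].

**Assumption 1 (Cumulant Rank Condition).** The differential of $\Psi_{k_m}$ at $\theta$ has rank $m^2$.

No smaller order can give this rank, by (1).

**Theorem 1.** For every $m\ge2$, the Cumulant Rank Condition holds for generic $\theta\in\Theta$.

**Theorem 2 (Sample complexity).** Let $k=k_m$.

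(a) If $\theta_0$ satisfies Assumption 1, there is a closed ball $\mathcal C$ around $\theta_0$ such that, for all large $B$ and all $n\ge2$, Bin-Match$(k,\mathcal C)$ satisfies
$$\sup_{\theta\in\mathcal C}\mathbb E_\theta\|\hat\theta-\theta\|^2\le C\min\{1,B^{k}/n\}.$$

(b) For every ball $\mathcal C\subset\Theta$ and every $K$, there is $c>0$ such that, for all large $B$ and all $n\le B^K$, every estimator based on $(M_i,U_i)_{i\le n}$ satisfies
$$\sup_{\theta\in\mathcal C}\mathbb E_\theta\|\hat\theta-\theta\|^2\ge c\min\{1,B^{k}/n\}.$$

Part (b) holds near every model, including those with well-separated probabilities and a well-conditioned $T$. Part (a) assumes that a neighborhood of the truth is known. One more order of cumulants removes this assumption.

**Theorem 3 (Global recovery).** Let $k=k_m$. For almost every $\theta\in\Theta$ and every compact $\mathcal C\subset\Theta$ containing it, there is $C$ with the following property. For all large $B$ and all $\epsilon,\delta\in(0,1)$, Bin-Match$(k+1,\mathcal C)$ has error at most $\epsilon$ with probability at least $1-\delta$, provided
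$$n\ge C\delta^{-1}B^k\max\{B,\epsilon^{-2}\}.$$

The proofs are in the appendices. We do not know whether the term $B^{k+1}$ in Theorem 3 is necessary, and we make no claim for coverage laws other than Poisson.

## 5 Related Work

Spectral methods for HMMs [2, 3], including the binomial version [1], use one observation per step of the chain. So do the sharp recovery bounds of [8, 9], which concern nearly independent observations or nearly equal emissions. We know of no earlier minimax rate for an HMM observed through long sums.

The closest statistical work concerns compound Poisson processes sampled at long intervals. Duval and Hoffmann [4] compute the Fisher information of a one-parameter model across time scales. Duval [5] shows that information about further parameters degenerates, and that consistent estimation eventually fails. The increments there are independent. In our problem, dependence between bins makes the number of usable cumulants quadratic in $k$, which is the source of the factor $\sqrt2$.

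Temporal aggregation of linear time series is classical [6]. Requadt and Li [7] study sums across interacting units at a fixed time. Pemmasani [10] studies which chains share an occupation law, through time reversal and principal minors, and Appendix C uses the same connection. Whether moment maps have the rank predicted by counting is studied for Gaussian mixtures in [11], where the prediction sometimes fails.

Our proofs use several standard tools: Nagaev's perturbation method [12], lower bounds by moment matching and orthogonal polynomials [13], and nonintersecting lattice paths [14]. Lemma 5 is a form of the classical total positivity of polynomial subdivision, and its path network appears in [17]. Stratification by rank is a familiar approach to generic linear systems [18].

## Appendix A. Sample Complexity: Proof of Theorem 2

### A.1 Cumulants of the Binned Sequence

**Lemma 1.** On any compact subset of $\Theta$, there are $\tau_0>0$ and $\varrho<1$ such that, for large $B$ and every $n$,

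$$\log\mathbb E\,e^{\sum_i s_iY_i}=\sum_{i=1}^n\big(B\log\lambda(s_i)-\log G(s_i,s_i)\big)+\sum_{i=1}^{n-1}\log G(s_{i+1},s_i)+\mathcal R,$$

where $\mathcal R$ and its first derivatives in $\theta$ have $\|\cdot\|_{\tau_0}$-norm at most $Cn\varrho^B$.

*Proof.* It suffices to work in a small complex neighborhood of a given parameter. The moment generating function is

$$\mathbf 1^\top(e^{s_nP}T)^B\cdots(e^{s_1P}T)^B\pi.$$

The spectral gap of $T$ persists under small perturbations. By Cauchy's estimates, in the norm $\|\cdot\|_{\tau_0}$ with $\tau_0$ small,

$$A_i:=\lambda(s_i)^{-B}(e^{s_iP}T)^B=\frac{r(s_i)\,l(s_i)T}{G(s_i,s_i)}+O(\varrho^B).$$

Shrink $\tau_0$ so that $\|G-1\|_{\tau_0}\le1/10$. Put $s_0=0$ and $v_0=\pi$, and define $\gamma_i=\mathbf 1^\top A_iv_{i-1}$ and $v_i=A_iv_{i-1}/\gamma_i$.

Suppose $\|v_{i-1}-r(s_{i-1})\|_{\tau_0}$ is below a small constant. Then $A_iv_{i-1}=\beta_ir(s_i)+O(\varrho^B)$, where

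$$\beta_i=\frac{G(s_i,s_{i-1})}{G(s_i,s_i)}+O\big(\|v_{i-1}-r(s_{i-1})\|_{\tau_0}\big)$$

is within $1/2$ of 1. Hence $v_i=r(s_i)+O(\varrho^B)$, with a constant independent of $i$. By induction this holds for all $i$, and so

$$\gamma_i=G(s_i,s_{i-1})/G(s_i,s_i)+O(\varrho^B).$$

The generating function equals $\prod_i\lambda(s_i)^B\gamma_i$. Taking logarithms gives the expansion, and Cauchy's estimates in $\theta$ bound the derivatives. ∎

In particular, $\Psi_{k,B}\to\Psi_k$ in $C^1$ on compact sets.

### A.2 Estimating the Cumulants

**Lemma 2.** Fix $k$ and a compact $\mathcal C\subset\Theta$. For $\theta\in\mathcal C$ and large $B$, there is a random variable $\varepsilon_n$ with $\mathbb E\varepsilon_n^2\le C/n$ such that, whenever $\varepsilon_n\le1$, Bin-Match$(k,\mathcal C)$ satisfies

$$\|\Psi_{k,B}(\hat\theta)-\Psi_{k,B}(\theta)\|_{(B)}\le C\varepsilon_n.$$

*Proof.* By Lemma 1, each cumulant of $M_i$ is $O(B)$. So $Z_i=(M_i-\mathbb EM_i)/\sqrt B$ has bounded moments of every order. Let $\varepsilon_n$ be the largest error among the empirical moments of $(Z_i,Z_{i+1})$ of degree at most $k+2$.

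Two disjoint pairs of bins are independent given the hidden states at their facing ends. Since $T^j\to\pi\mathbf 1^\top$ geometrically, the covariances of the summands decay geometrically. Thus $\mathbb E\varepsilon_n^2\le C/n$.

Cumulants are fixed polynomials in moments. When $\varepsilon_n\le1$, the empirical cumulants of $(M_i,M_{i+1})$ of order $j$ therefore have error $O(B^{j/2}\varepsilon_n)$. A coefficient of $\hat\Lambda$ of degree $j$ is a fixed linear combination of such cumulants of order at most $j$. Hence $\|\hat\Psi-\Psi_{k,B}(\theta)\|_{(B)}\le C\varepsilon_n$. The triangle inequality and the definition of $\hat\theta$ finish the proof. ∎

### A.3 From Equal Cumulants to Indistinguishability

**Lemma 3.** Let $k\ge2$, and let $\theta(x)$, $0\le x\le x_0$, be a smooth curve in $\Theta$ on which $\Psi_{k-1}$ is constant. Fix $K$. For large $B$ and $n\le B^K$, the laws of the data satisfy

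$$\mathrm{TV}(\mathbb P_{\theta(0)},\mathbb P_{\theta(x)})\le Cx\sqrt{nB^{-k}}+C/B.$$

*Proof.* Fix a function $f$ of the data with $|f|\le1$, and put $F(y)=\mathbb E[f\mid Y=y]$. The function $F$ does not depend on $\theta$. Constants below may depend on $K$, but not on $f$.

*Step 1: the read noise.* Let $\kappa_y$ be the law of $(M_i,U_i)$ given $Y_i=y$. A direct calculation gives

$$\sum_z\frac{\kappa_{y+a}(z)\kappa_{y+b}(z)}{\kappa_y(z)}=e^{ab\iota},\qquad \iota=\frac{\bar c}{y}+\frac{\bar c}{B-y}.$$

So the functions $\partial_y^j\kappa_y/\kappa_y$ are orthogonal under $\kappa_y$, with squared norms $j!\,\iota^j$. When $y/B$ stays in a compact subset of $(0,1)$, we have $\iota=O(1/B)$, and hence $\|\partial_y^j\kappa_y\|_1=O(B^{-j/2})$.

For a multi-index $\alpha$, let $\Xi_\alpha=\prod_i(\partial^{\alpha_i}\kappa_{Y_i}/\kappa_{Y_i})(M_i,U_i)$. These variables are orthogonal, and

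$$\mathbb E\,\partial^\alpha F(Y)=\mathbb E[f\,\Xi_\alpha],\qquad \mathbb E\,\Xi_\alpha^2\le C_{|\alpha|}B^{-|\alpha|}. \tag{2}$$

*Step 2: removing high frequencies.* Choose a smooth $\zeta:\mathbb R\to[0,1]$, compactly supported in $(0,1)$, that equals 1 near all possible values of $Y_i/B$ along the curve. Choose a Schwartz function $\varphi$ whose Fourier transform is supported in $[-1,1]$ and equals 1 near 0. Put $\tau=B^{-1/3}$, and let $\tilde\kappa_y$ be the convolution in $y$ of $\zeta(y/B)\kappa_y$ with $\tau\varphi(\tau y)$.

All moments of $\varphi$ of positive order vanish, and $\tau\sqrt B=B^{1/6}$. Taylor's theorem gives, for all fixed $j$ and $R$,

$$\sup_y\big\|\partial_y^j\big(\tilde\kappa_y-\zeta(y/B)\kappa_y\big)\big\|_1=O(B^{-R}).$$

Define $\tilde F$ like $F$, with $\tilde\kappa$ in place of $\kappa$. We telescope over the $n\le B^K$ factors. This gives $|\tilde F|\le2$ on $\mathbb R^n$. It also gives $\partial^\alpha\tilde F-\partial^\alpha F=O(B^{-R})$ on the range of $Y$, for every $R$ and bounded $|\alpha|$.

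*Step 3: differentiating along the curve.* The spectrum of $\tilde F$ lies in $[-\tau,\tau]^n$. On bounded functions with such a spectrum, each $\partial_i$ has sup-norm operator norm at most $\tau$, by Bernstein's inequality. Thus $q\mapsto q(\partial)$ is an algebra homomorphism with $\|q(\partial)\|\le\|q\|_\tau$, and $e^{y\cdot\partial}$ is translation by $y$.

Let $\mathcal M$ be the moment generating function of $Y$, and let $Q=\frac d{dx}\log\mathcal M$. Since $\mathbb E\tilde F(Y)=(\mathcal M(\partial)\tilde F)(0)$,

$$\frac d{dx}\mathbb E\tilde F(Y)=\mathbb E\big[(Q(\partial)\tilde F)(Y)\big].$$

By Lemma 1, $Q=\sum q_\alpha s^\alpha+O(n\varrho^B)$, where each $\alpha$ involves at most two adjacent bins. Constancy of $\Psi_{k-1}$ gives:

- $q_\alpha=0$ for $|\alpha|<k$;
- $q_\alpha=O(1)$ for $|\alpha|\le k+1$;
- $|q_\alpha|\le CB\tau_0^{-|\alpha|}$ for all $\alpha$.

For a large constant $L$, the terms with $|\alpha|>L$ have total $\|\cdot\|_\tau$-norm $O(nB\tau^L)=O(1/B)$. By Step 2 and (2),

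$$\Big|\frac d{dx}\mathbb E\tilde F(Y)\Big|\le C\Big(\sum_{|\alpha|\le L}q_\alpha^2B^{-|\alpha|}\Big)^{1/2}+\frac CB\le C\sqrt{nB^{-k}}+\frac CB.$$

Integrate in $x$, and use $\mathbb E\tilde F(Y)=\mathbb Ef+O(1/B)$. ∎

### A.4 Putting It Together

*Proof of Theorem 2.* (a) Let $2c$ be the least singular value of $d\Psi_k(\theta_0)$. On a small ball $\mathcal C$ and for large $B$, the differential $d\Psi_{k,B}$ is within $c$ of $d\Psi_k(\theta_0)$. Hence

$$\|\Psi_{k,B}(\theta)-\Psi_{k,B}(\theta')\|\ge c\|\theta-\theta'\|\qquad(\theta,\theta'\in\mathcal C). \tag{3}$$

By Lemma 2, $\|\hat\theta-\theta\|\le CB^{k/2}\varepsilon_n$ when $\varepsilon_n\le1$. The same bound holds when $\varepsilon_n>1$, since $\mathcal C$ is bounded. Taking expectations proves (a).

(b) The map $\Psi_{k-1}$ has fewer than $m^2$ coordinates. Apply the constant rank theorem at an interior point of $\mathcal C$ where its rank is maximal. This gives a curve in $\mathcal C$ as in Lemma 3, with $\|\theta(x)-\theta(0)\|\ge x/2$.

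Take $x=c\min\{1,\sqrt{B^k/n}\}$ with $c$ small. The total variation distance is then at most $1/2$ for large $B$, and Le Cam's two-point bound proves (b). ∎

## Appendix B. Proof of Theorem 1

We work over $\mathbb C$. Put

$$k=k_m,\qquad \rho=k-m,\qquad d=2m-2-k,\qquad \mathrm{tri}(x)=x(x+1)/2.$$

By (1), $\rho,d\ge0$, and the inequality in (1) becomes

$$\mathrm{tri}(d+1)-2\le2\,\mathrm{tri}(\rho). \tag{4}$$

Let $\mathcal V$ be the space of pairs of polynomials

$$\eta(s)=\sum_{N=k+1}^{2m-1}\eta_Ns^N,\qquad g(t,s)=\sum_{a,b\le m-1,\ a+b>k}g_{ab}t^as^b.$$

It has dimension $\mathrm{tri}(d+1)$. For a polynomial $\omega$ of degree less than $m$, and for $m\le b<k$, define

$$R_b(t)=[s^b]\big(\eta(t+s)+\omega(s)g(t+s,s)\big),$$
$$L_b(s)=[t^b]\big(\eta(t+s)+\omega(t)g(t,t+s)\big).$$

These polynomials have degree less than $m$.

**Lemma 4.** For generic $\omega$ and generic linear functionals $x_1,\dots,x_\rho,x'_1,\dots,x'_\rho$, the only solution in $\mathcal V$ of

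$$\eta(s)+\omega(s)g(s,s)=O(s^{k+3}), \tag{5}$$
$$x_a(R_b)=x'_a(L_b)=0\qquad(a\ge1,\ b\ge m,\ a+b\le k) \tag{6}$$

is zero.

We first deduce the theorem, by perturbing an independent sequence.

### B.1 Reduction to the Linear System

*Proof of Theorem 1.* Fix a nonzero row vector $o$ to play the role of $\mathbf 1^\top$. The map $\Psi_k$ extends rationally to all pairs of matrices $(T,P)$ with $oT=o$. It is regular where 1 is a simple eigenvalue of $T$, and invariant under changes of basis.

A generic such pair has a basis in which $P$ is diagonal and $o=\mathbf 1^\top$. The set $\Theta$ is Zariski dense among pairs of that form. It therefore suffices to find one complex pair at which the differential has rank $m^2$.

*Coordinates.* Take $o=(1,0,\dots,0)$ and $\pi=(1,\pi_1,\dots,\pi_{m-1})^\top$. Let $P$ be the companion matrix with ones above the diagonal and last row $\chi$. Put

$$u(t)=oe^{tP},\qquad v(s)=e^{sP}\pi,\qquad E(s)=oe^{sP}\pi,\qquad \omega=1/E.$$

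Our base point has $\chi=0$ and a generic $\pi=\pi^0$. There $E,u,v$ are polynomials of degree $m-1$. The coefficients $u_0,\dots,u_{m-1}$ form a basis, and so do $v_0,\dots,v_{m-1}$.

Dots denote variations. The variation $\eta=\dot E$ satisfies $\eta^{(j)}(0)=\dot\pi_j$ for $1\le j<m$, and $\eta^{(m)}=\sum_{j<m}\dot\chi_jE^{(j)}$. So $(\dot\pi,\dot\chi)$ corresponds bijectively to a polynomial $\eta$ with exponents in $[1,2m-1]$.

Let $T=\pi o+S$ with $S=(I-\pi o)Z(I-\pi o)$, where $oZ=0$ and $Z\pi^0=0$. A variation $\dot Z$ corresponds bijectively to the polynomial $g(t,s)=u(t)\dot Zv(s)$, with exponents in $[1,m-1]^2$. This gives $m^2$ coordinates in all.

*Expansion.* Let $H(t,s)=\lambda(t)\lambda(s)(G(t,s)-1)$. Up to an invertible polynomial change of variables, $\Psi_k$ consists of $\lambda$ through degree $k+2$ and $H$ through degree $k$. From

$$\lambda r=v+e^{sP}Sr,\qquad \lambda l=u+lSe^{tP},\qquad G=1+lSr,$$

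we obtain $\lambda=E+\omega\,uSv+O(S^2)$ and

$$H=u(t)Sv(s)+\omega(s)\,u(t)Se^{sP}Sv(s)+\omega(t)\,u(t)Se^{tP}Sv(s)+O(S^3). \tag{7}$$

Evaluate the Jacobian at $Z=\epsilon X$. At $\epsilon=0$ it sends $(\eta,g)$ to the truncation of $(\eta+\omega g(s,s),\,g)$. Its kernel is the set of solutions of (5) in $\mathcal V$.

The rows for $[t^as^b]H$ with $a\ge m$ or $b\ge m$ vanish at $\epsilon=0$. Divide them by $\epsilon$ and let $\epsilon\to0$. It suffices to show that the limiting rows are injective on this kernel.

Consider $b\ge m$, so that $a\le\rho$. Terms that depend on $s$ only through a final factor $v(s)$ do not contribute. Also $u_a\dot Z=0$ on the kernel, since $a+m-1\le k$. By (7), the limiting row is $u_aXy_b$, where

$$y_b=[s^b]\big(\dot v(s)+\omega(s)e^{sP}\dot Zv(s)\big).$$

Differentiating $E(t+s)=u(t)v(s)$ shows that $u(t)y_b=R_b(t)$. Symmetrically, the rows with $a\ge m$ are $y'_aXv_b$, where $y'_av(s)=L_a(s)$.

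*The two families of rows use different entries of $X$.* The leading minor of size $j$ of $(u_av_b)$ is generically nonzero, as one sees by taking $E$ of degree exactly $j-1$. Triangular changes of basis therefore give $\tilde u_a\tilde v_b=\delta_{ab}$. The entries $X_{ab}=\tilde u_aX\tilde v_b$ with $a,b\ge1$ are free. The first family of equations is equivalent to

$$\tilde u_aXy_b=0\qquad(1\le a\le k-b).$$

Every monomial of $\eta$ or $g$ has degree greater than $k$, so $R_b(t)=O(t^{k-b+1})$. Thus $y_b$ lies in the span of the $\tilde v_j$ with $j>k-b\ge a$. Choosing $X_{aj}=x_a(u(t)\tilde v_j)$ for $j>a$ gives $\tilde u_aXy_b=x_a(R_b)$.

This uses only the entries above the diagonal. The entries below it realize arbitrary functionals $x'_a$ in the same way. We have obtained the system (5)–(6).

That system involves $\omega$ only modulo $s^m$. As $\pi^0$ varies, this truncation is an arbitrary polynomial with constant term 1. Rescaling $\omega$ is absorbed by rescaling $g$, so Lemma 4 applies. ∎

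### B.2 A Binomial Determinant

**Lemma 5.** Let $I\subset\{0,\dots,w\}$. Let $J,J'$ be sets of nonnegative integers with $|J|+|J'|=|I|$ and $|J'|\le\min J$, where $\min\emptyset=\infty$. Suppose that, for every $r$, the $r$-th largest element of $J$ is at most that of $I$, and the $r$-th largest element of $J'$ is at most that of $w-I$. Then the functions

$$a\mapsto\binom aj\ \ (j\in J),\qquad a\mapsto\binom{w-a}j\ \ (j\in J')$$

form a basis of $\mathbb C^I$.

*Proof.* Consider lattice paths with steps left or down. Place sources at $(a,w-a)$ for $a\in I$. Place sinks at $(j,0)$ for $j\in J$, and at $(0,j)$ for $j\in J'$.

The number of paths from $(a,w-a)$ to $(j,0)$ is $\binom aj\binom wa/\binom wj$. The number to $(0,j)$ is $\binom{w-a}j\binom wa/\binom wj$. So our matrix is the path matrix, up to scaling rows and columns. By planarity, all vertex-disjoint path systems match sources to sinks in the same order. By the Lindström–Gessel–Viennot lemma, it suffices to exhibit one.

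Match the $|J|$ largest elements of $I$ with $J$, in order. Send each path left to its sink's column, then down.

List the remaining elements as $a_0<a_1<\cdots$, and list $J'$ as $j_0>j_1>\cdots$. Send path $r$ left to column $r$, down to height $j_r$, and left to its sink.

The hypotheses make these moves possible. Within each family the paths are nested and disjoint. The first family stays in columns at least $|J'|$, where it lies strictly below the second. ∎

### B.3 Stratifying the Solutions

For $\xi=(\eta,g)\in\mathcal V$, define the pivot set

$$\Pi=\{b:\ R_b\notin\mathrm{span}(R_m,\dots,R_{b-1})\}.$$

Define $\Pi'$ from the $L_b$ in the same way. For fixed $\xi$, the equations (6) impose exactly $c(\Pi)+c(\Pi')$ independent conditions on $(x,x')$, where $c(\Pi)=\sum_{b\in\Pi}(k-b)$.

Let $\mathcal S$ be the set of nonzero solutions of (5) with given pivot sets. It is constructible and invariant under scaling. Lemma 4 follows if, for generic $\omega$, every such stratum satisfies

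$$\dim\mathcal S\le c(\Pi)+c(\Pi'). \tag{8}$$

Indeed, the triples $([\xi],x,x')$ that solve (6) then have smaller dimension than the space of all $(x,x')$.

Put $i=|\Pi|$ and $i'=|\Pi'|$, and assume by symmetry that $i\le i'$. Put

$$\nu=\rho-i,\qquad \nu'=\rho-i',\qquad \sigma=\nu+\nu'.$$

The linear relations among the $R_b$ form a subspace $\mathcal Q\subset\mathbb C^\rho$ of dimension $\nu$. In echelon form, it has one free entry for each pair $b<b'$ with $b\in\Pi$ and $b'\notin\Pi$. There are $c(\Pi)-\mathrm{tri}(i)$ such pairs. The same holds for the relations $\mathcal Q'$ among the $L_b$.

Let $\mathcal K(\mathcal Q,\mathcal Q')$ be the space of solutions of (5) that satisfy these relations. Then (8) follows if, for all $\mathcal Q,\mathcal Q'$ of dimensions $\nu,\nu'$,

$$\dim\mathcal K(\mathcal Q,\mathcal Q')\le\mathrm{tri}(i)+\mathrm{tri}(i'). \tag{9}$$

**Specialization.** Grassmannians are projective, so the maximum of $\dim\mathcal K$ over $(\mathcal Q,\mathcal Q')$ is upper semicontinuous in $\omega$. We may therefore bound it at a convenient point $\omega=s^\Delta$, with a different $\Delta$ for each stratum.

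At this point, the scaling $(\eta,g)\mapsto(\eta(zs),z^\Delta g(zt,zs))$ sends $R_b(t)$ to $z^bR_b(zt)$, and likewise for $L_b$. Letting $z\to0$ shows that the maximum is attained at coordinate subspaces, with index sets $\Gamma,\Gamma'\subset[m,k-1]$.

Both steps remain valid if we drop (5), require some coordinates $\eta_N$ to vanish, or require $\mathcal Q,\mathcal Q'$ to contain given coordinate vectors.

**Blocks.** After specialization, the relations split into one block for each $N>k$. Put $w=N-\Delta$. Let $I_w=[w-m+1,m-1]$ if $k<w\le2m-2$, and let $I_w$ be empty otherwise. Write $\phi_a=g_{a,w-a}$ for $a\in I_w$. The block is

$$\binom Nj\eta_N+\sum_{a\in I_w}\binom aj\phi_a=0\qquad(j\in J=N-\Gamma), \tag{10}$$
$$\binom Nj\eta_N+\sum_{a\in I_w}\binom{w-a}j\phi_a=0\qquad(j\in J'=N-\Gamma'). \tag{11}$$

Here $J,J'\subset[N-k+1,N-m]$, and $\eta_N$ is absent if $N\ge2m$. The size $y=|I_w|$ takes each value $1,\dots,d$ once.

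### B.4 Putting It Together

*Proof of Lemma 4.* We verify (8) or (9) for each stratum.

**Case 1: $d\le\rho$.** Take $\Delta=0$, and regard $\eta_N$ as the value $\phi_N$. Block $N$ has $d+2-(N-k)$ unknowns. Every $j\in J$ is smaller than every element of $I_w\cup\{N\}$, so (10) has maximal rank by Lemma 5.

For $N=k+1$, condition (5) adds the equation with $j=0$, and the nullity is at most $i$. For $N\ge k+2$, it is at most $(i+2-N+k)_+$. The total is at most $i+\mathrm{tri}(i)$, which gives (9).

**Case 2: $d>\rho$.** Put $\alpha=d-\rho\ge1$ and $\beta=2\rho-d$. Inequality (4) forces $\beta\ge1$, and it can be rewritten as

$$\beta^2-\beta+2\ge2\alpha^2+4\alpha.$$

Hence $\beta\ge\alpha+2$. In particular, $\beta\ge4$ unless $(\rho,d)=(4,5)$.

If $\sigma=0$, then (9) follows from (4), since (5) determines $\eta_{k+1}$ and $\eta_{k+2}$. So assume $\nu\ge1$, and take $\Delta=\nu'$.

In a block with $I_w$ empty, (10) forces $\eta_N=0$. In the other blocks, $N=2m-1-y+\Delta$, so every element of $J\cup J'$ is at most $m-1-y+\Delta$. We distinguish three types, without using (5).

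1. *Blocks with $y<\Delta$.* Here $\eta_N$ is absent. At least $\nu-\Delta+y\ge y$ elements of $J$ are at most $m-1$. By Lemma 5, $\phi=0$.
2. *Blocks with $\Delta\le y<\nu$.* The set $J$ has at least $y+1$ elements, all at most $m-1$. Apply Lemma 5 to $I_w\cup\{N\}$, with $N$ in place of $w$, using only (10). This gives $\phi=0$ and $\eta_N=0$.
3. *Blocks with $y\ge\nu$.* All elements of $J\cup J'$ are at most $m-1$, and $\min J\ge\Delta+2>\nu'$. Apply Lemma 5 to the top and bottom elements of $I_w$. It shows that any collection of at most $y$ of the equations (10)–(11) is independent in the unknowns $\phi$. So the nullity is $(y-\sigma)_+$ when $\eta_N=0$, and at most one more otherwise.

**Case 2a: $1\le\sigma<d$.** There are $d-\nu+1$ blocks of type 3, so

$$\dim\mathcal K\le\mathrm{tri}(d-\sigma)+d-\nu+1=\mathrm{tri}(d+1-\sigma)+\nu'.$$

By convexity and $\nu'\le\sigma/2$, the right side of (9) exceeds this bound by at least

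$$\psi(\sigma)=2\,\mathrm{tri}(\rho-\tfrac\sigma2)-\mathrm{tri}(d+1-\sigma)-\tfrac\sigma2=\psi(0)+(\alpha+\tfrac12)\sigma-\tfrac{\sigma^2}4.$$

By (4), $\psi(0)\ge-2$, so $\psi(1)\ge-3/4$. Since $d=2\alpha+\beta\le3\beta-4$,

$$\psi(d-1)=\frac{(\beta+1)(\beta+3)}4-3-\frac{d-1}2\ge\frac{(\beta-1)^2}4.$$

By concavity, $\psi>-1$ on $[1,d-1]$. Both sides of (9) are integers, so (9) holds.

**Case 2b: $\sigma\ge d$.** We prove (8) directly. Let $\ell=k-\min\Pi$, with $\ell=0$ if $\Pi$ is empty, and define $\ell'$ likewise. On the stratum, the first $\rho-\ell$ polynomials $R_b$ vanish. We require $\mathcal Q$ to contain the corresponding coordinate vectors, and similarly for $\mathcal Q'$. Then $J$ and $J'$ contain runs of $\rho-\ell$ and $\rho-\ell'$ consecutive integers.

In a block of type 3, let $q(a)=(N-a)(N-w+a)$. This polynomial is positive on $I_w$, vanishes at $N$, and is invariant under $a\mapsto w-a$. Moreover, $q(a)\binom aj$ is a linear combination of $\binom aj$, $\binom a{j+1}$ and $\binom a{j+2}$.

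Any three consecutive equations therefore combine into one equation of the same form for the unknowns $q(a)\phi_a$, with no term in $\eta_N$. We obtain at least $2\rho-\ell-\ell'-4$ such equations. If this number is at least $y$, then $\phi=0$, and hence $\eta_N=0$.

At most $(\ell+\ell'+4-\beta)_+$ blocks remain. Since $\sigma\ge y$, setting $\eta_N=0$ in those blocks forces $\xi=0$. By the specialization argument, this conclusion holds for generic $\omega$ and all the admissible $\mathcal Q,\mathcal Q'$.

Every point of the closed cone $\overline{\mathcal S}$ satisfies some admissible pair of relations. So this cone meets a linear subspace of codimension at most $(\ell+\ell'+4-\beta)_+$ only at zero, and

$$\dim\mathcal S\le(\ell+\ell'+4-\beta)_+.$$

We have $c(\Pi)+c(\Pi')\ge\ell+\ell'$, with strict inequality if $i'\ge2$. This proves (8) unless $\beta=3$ and $i'\le1$.

**Case 2c: $\beta=3$ and $i'\le1$.** Here $m=11$, $k=15$ and $\nu,\nu'\ge3$. Take $\Delta=0$ instead. Regard $\eta_N$ as the value of $\phi$ at both $a=0$ and $a=N$.

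For $N\ge17$, the set $\{0\}\cup I_w\cup\{N\}$ has at most six elements, and $\min J\ge3$. Apply Lemma 5 with one to three equations from each side. It shows that the block has only the zero solution.

For $N=16$, three equations from (10) and two from (11) determine the five values $\phi_a$, $a\in I_w$, from $\eta_{16}$. Thus $\dim\mathcal K\le1$, which gives (9) if $i'=1$.

If $i'=0$, then $J=J'=\{2,3,4,5\}$ in this block. The corresponding functions span the multiples of $a(a-1)$ and of $(16-a)(15-a)$ of degree at most five. These quadratics are coprime, so the span contains 1. Hence $2\eta_{16}+\sum_{a\in I_w}\phi_a=0$. Condition (5) gives $\eta_{16}+\sum_{a\in I_w}\phi_a=0$. So $\eta_{16}=0$ and $\mathcal K=0$. ∎

## Appendix C. Proof of Theorem 3

We use the following theorem of Hartfiel and Loewy [15] and Loewy [16]. Let $A$ be an irreducible $m\times m$ matrix. Suppose there is no index set $I$ with $2\le|I|\le m-2$ for which both $A[I,I^c]$ and $A[I^c,I]$ have rank at most one. Then every matrix with the same principal minors as $A$ is diagonally similar to $A$ or to $A^\top$.

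**Lemma 6.** Let $k=k_m$. For almost every $\theta\in\Theta$, no other point of $\Theta$ has the same image under $\Psi_{k+1}$.

*Proof.* Suppose not. The exceptional set is semialgebraic and has positive measure. By semialgebraic choice, there is an analytic map $\varphi$ on an open set $O\subset\Theta$ with $\varphi(\theta)\ne\theta$ and $\Psi_{k+1}\circ\varphi=\Psi_{k+1}$. By Theorem 1, we may assume that $d\Psi_k$ is injective on $O$. The chain rule then makes it injective on $\varphi(O)$.

*Step 1: the eigenvalue functions agree.* Define a flow by $\theta^x=(T^x,p)$, where $T^x$ is the stochastic matrix diagonally similar to $e^{xP}T/\lambda(x)$. It replaces $\log\lambda(s)$ by $\log\lambda(x+s)-\log\lambda(x)$. It replaces $\log G(t,s)$ by the mixed terms of $\log G(x+t,x+s)$.

The derivative of $\Psi_k$ along the flow is therefore a fixed linear function of $\Psi_{k+1}$. Since $d\Psi_k$ is injective, $\varphi$ preserves the generator of the flow, and so commutes with the flow locally. Comparing first coordinates along the flow shows that $\theta$ and $\varphi(\theta)=(T',p')$ have the same $(\log\lambda)'$. Hence they have the same $\lambda$.

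*Step 2: the characteristic polynomials agree.* Choose $\theta\in O$ so that all minors of $T$ are nonzero and the $p_h$ are linearly independent over $\mathbb Q$. For some integer $N$, all the functions $e^{p_hs}$ and $e^{p'_hs}$ are Laurent monomials in an algebraically independent family of exponentials that includes $w_h=e^{p_hs/N}$.

We claim that $F=\det(zI-\mathrm{diag}(w_h^N)T)$ is irreducible, for any matrix $T$ with nonzero minors. This is clear for $m=1$. In general,

$$F=zA-w_1^NT_{11}A',$$

where $A$ and $A'$ are the corresponding polynomials for the submatrix on $\{2,\dots,m\}$ and for the Schur complement of $T_{11}$. They are monic in $z$ of equal degree, distinct, and not divisible by $z$. By induction, $A$ is irreducible. So $F$ is primitive as a polynomial in $w_1$, and Eisenstein's criterion at $z$ proves the claim.

The monic polynomials $\det(zI-e^{sP}T)$ and $\det(zI-e^{sP'}T')$ have equal degree and share the root $\lambda(s)$. By irreducibility, they coincide.

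*Step 3: the parameters agree.* Comparing traces gives $p'=p$. The subset sums of $p$ are distinct, so $T$ and $T'$ have the same principal minors. By the theorem quoted above, $T'$ is $T$ or its time reversal. For $m=2$ these coincide.

For $m\ge3$, reversal exchanges the arguments of $G$, by Lemma 1. By (7), the difference $[t^2s]\log G-[ts^2]\log G$ has linear part $u_2Sv_1-u_1Sv_2$, so it is generically nonzero. We may choose $\theta$ with this property too. The reversal then has a different value of $\Psi_{k+1}$. Thus $\varphi(\theta)=\theta$, a contradiction. ∎

*Proof of Theorem 3.* Take $\theta$ satisfying Assumption 1 and Lemma 6, and a ball around it on which (3) holds. By compactness and the convergence $\Psi_{k+1,B}\to\Psi_{k+1}$, there is $c>0$ such that

$$\|\Psi_{k+1,B}(\theta')-\Psi_{k+1,B}(\theta)\|\ge c$$

for all large $B$ and all $\theta'\in\mathcal C$ outside the ball.

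Apply Lemma 2 with order $k+1$. With probability at least $1-\delta$, we have $\varepsilon_n\le C/\sqrt{n\delta}$. Once $n\ge CB^{k+1}/\delta$, this puts $\hat\theta$ inside the ball. Applying (3) to the coordinates of weight at most $k$ then gives

$$\|\hat\theta-\theta\|\le C\sqrt{B^k/(n\delta)},$$

which is at most $\epsilon$ under the stated bound on $n$. ∎
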